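# Scalable decentralized scheduling for flow time in bipartite switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling in a bipartite switch, where each job occupies one input and one output and the jobs served together must form a matching. Arrivals are arbitrary and the objective is total flow time. Known constant-competitive algorithms need more than twice the speed of the optimum. We show that, for unit jobs, speed $1+\varepsilon$ suffices for every $\varepsilon>0$, with a competitive ratio that depends only on $\varepsilon$. Our algorithm is decentralized and sends a constant expected number of messages per job; a centralized variant is deterministic. We also show that no such result holds for general job sizes or weights: at speed $1.05$, the competitive ratio grows with the number of ports.

## 1 Introduction

Crossbar routers and reconfigurable datacenter networks share a basic scheduling constraint. There are $N$ inputs and $K$ outputs, each job must be carried from a given input to a given output, and no port can handle two jobs at once. The standard measure of performance is the *flow time* of a job, the time from its release to its completion.

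Most of the theory of such systems assumes stochastic arrivals and aims for stability. For arbitrary arrivals, one instead compares with the best schedule in hindsight. No online algorithm stays within a constant factor of that schedule, even for unit jobs [DM20, JRS20], so the algorithm is allowed to run faster [KP00]. It is called *scalable* if it is constant-competitive at speed $1+\varepsilon$ for every fixed $\varepsilon>0$. Dinitz and Moseley [DM20] gave an $O(1/\varepsilon^2)$-competitive algorithm at speed $2+\varepsilon$, and Kulkarni, Schmid, and Schmidt [KSS21] obtained the same guarantee in a two-tier network. Jahanjou, Rajaraman, and Stalfa [JRS20] gave an offline logarithmic approximation for unit jobs with doubled port capacities.

All of these guarantees require at least twice the hardware. In the online algorithms the reason is that matchings are built greedily, so a job can be blocked first at its input and then at its output. To our knowledge, no constant ratio was known at any speed below $2$, and it was open whether a switch admits a scalable algorithm.

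We answer this question. For unit jobs, we give an algorithm that is *scalable*, with a ratio independent of the numbers of ports and jobs. It is *decentralized*, as two ports communicate only about jobs that they share. It is *communication-efficient*, as the expected number of messages per job depends only on $\varepsilon$. For jobs of general sizes or weights, we prove that no scalable algorithm exists.

### 1.1 Our contributions

We build on two ideas that Freund, Lykouris, and Weng [FLW22] developed for learning in stochastic bipartite queueing systems. The first is to emulate a max-weight scheduler by an ascending auction with private prices and multiplicative increments. The second handles events whose cost is a current queue length: each cost is spread over an interval of time, so that the total becomes a fraction of the algorithm's own cumulative backlog. Their setting has traffic slackness, meaning that the arrival rates lie strictly within capacity. Arbitrary arrivals have no slackness, and our main step is to create it.

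**Pacing.** We hold each job back for a random time before it competes for service (Section 3). Each job receives a *horizon* that is at least a constant fraction of the number of recent jobs at its ports. Its delay is then drawn from one of $\Theta(1/\varepsilon)$ consecutive time scales below the horizon. Whatever the input, every port then admits at most $1+\varepsilon/2$ jobs per slot in expectation. Long horizons force long horizons on later jobs, and a spreading argument shows that this feedback at most doubles their sum.

**Auction with steep weights.** Admitted jobs are matched by a private-price auction in which the weight of a port is a high power of its backlog. With these weights, every matching serves almost all of the total weight. A second spreading argument shows that a job waits only a constant time on average after admission. The resulting ratio is $(1/\varepsilon)^{O(1/\varepsilon)}$ (Theorem 1).

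**Derandomization.** A central scheduler can replace both the random delays and the auction by edge colorings. This gives a deterministic algorithm with ratio $2^{O(1/\varepsilon)}$ (Section 4).

**General sizes and weights.** With two job sizes, or two job weights, every online algorithm of speed at most $1.05$ has ratio $\Omega(\log N)$ (Section 5).

### 1.2 Related work

**Scalable scheduling.** Scalable algorithms for flow time are known on unrelated machines [CGKM09] and under matroid or gross-substitutes constraints [CIP25]. General packing constraints are studied in [IKM18]. The known scalable algorithms do not cover a switch, where the two ports of a job are complements.

**Switch scheduling.** Max-weight matching stabilizes all admissible stochastic traffic [TE92]. For arbitrary traffic, speed $2$ suffices to emulate an output-queued switch exactly [CGMP99]. Matchings weighted by port backlogs appear in [MM98, GSS09], and serving batches by edge coloring appears in [NMC07].

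**Techniques.** Ascending auctions for matching go back to [CK81, DGS86, Ber88]. The variant we use follows [FLW22]; a different multiplicative auction is given in [ZH23]. Random delays are a classical way to smooth congestion [LMR94]. What we add is the rule for choosing the horizon and the mixture over time scales. Our lower bound uses the decomposition of the hypercube into large induced matchings (see [FHS17]), in the spirit of streaming lower bounds for matching [GKK12].

## 2 Preliminaries

**Switch model.** Inputs and outputs are both called *ports*. Time consists of slots $t=0,1,\ldots$. There are $n$ jobs, where $n$ is unknown to the algorithm. Job $j$ is revealed in its release slot $r_j$ and has one input and one output. We write $v\in j$ if $v$ is one of these two ports. A *matching* is a set of released jobs with no common port. Until Section 5, all jobs have unit size, so a job is completed by the first matching that contains it.

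An algorithm of speed $s$ serves $\lfloor s(t+1)\rfloor-\lfloor st\rfloor$ matchings in slot $t$. We call each of these a *phase*. Phases are numbered from $0$, so the first phase of slot $t$ has index $\lfloor st\rfloor$. In Sections 3 and 4 we fix $\varepsilon\in(0,1]$ and set
$$s=1+\varepsilon,\qquad m=\lceil 20/\varepsilon\rceil\ge 20.$$

**Objective.** A job completed in slot $t$ has flow time $t-r_j+1$. Let $\mathrm{ALG}$ be the total flow time of the algorithm and $\mathrm{OPT}$ the minimum total flow time at speed $1$. An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ for every input fixed in advance. Computation and messages take no time, but we count the messages.

**Ports in isolation.** Let $f_v(j)\ge1$ be the flow time that $j$ would have if port $v$ served its own jobs first-come-first-served, one per slot, ignoring all other ports. Port $v$ can compute this number when $j$ is released. Our benchmark is
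$$B=\sum_j\sum_{v\in j}f_v(j).$$

**Lemma 1.**

*(a) It holds that $2n\le B\le2\,\mathrm{OPT}$.*

*(b) For every port $v$, interval of slots $I$, and $b\ge0$, at most $|I|+b$ jobs at $v$ are released in $I$ and satisfy $f_v(j)\le b$.*

*Proof.* A schedule of speed $1$ serves at most one job of $v$ per slot. Under this constraint alone, first-come-first-served minimizes the total flow time of the jobs at $v$. Summing over ports counts every job twice, which gives (a). In the isolated queue, the jobs in (b) finish in distinct slots between $\min I$ and $\max I+b-1$. ∎

**Remark 1.** Our upper bounds extend to ports that can serve $c_v$ jobs per phase. Split $v$ into $c_v$ ports and deal its jobs to them cyclically. In isolation, the completion slots satisfy $C_i=\max(r_i,C_{i-c_v}+1)$ both before and after the split. Hence $B\le 2\,\mathrm{OPT}$ still holds.

## 3 Decentralized scheduling of unit jobs

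Our algorithm, PACE.AUCTION, has two parts. The first assigns each job an *admission slot*, at the start of which the job enters a *pool*. The second selects a matching from the pool in every phase.

### 3.1 Algorithmic crux: Pacing jobs across many time scales

A burst of jobs should be smoothed over a long interval, while steady traffic should barely be delayed. The difficulty is that both kinds of jobs can meet at one port. Suppose that they arrive there in alternating stretches, at a total rate of one job per slot. If only one kind is smoothed, the load rises to $3/2$ during half of the time. We could give all jobs at a port the same time scale, but then a single burst would impose its scale on every port connected to it.

We resolve this by letting each job choose uniformly among $m$ consecutive dyadic scales. Two jobs whose largest scales differ by a constant factor then have delay distributions that nearly coincide. The scale may therefore drop by a constant factor from one job to the next, which keeps the influence of a burst under control.

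Formally, a *level-$k$ window* is an interval $[a2^k,(a+1)2^k)$ with $a$ a nonnegative integer. If $r_j$ lies in this window, let $T_k(j)=[(a+2)2^k,(a+3)2^k)$. Then
$$2^k<t-r_j<3\cdot2^k\qquad\text{for all }t\in T_k(j).\tag{1}$$
Each job $j$ receives a horizon $h_j$, which is a power of two. The job is *live* in slot $t$ if $r_j<t<r_j+3h_j$, whether or not it has been served. Let $L_v(t)$ be the number of live jobs at port $v$. This number depends only on jobs released before slot $t$.

> **Algorithm 1: PACE** (run when job $j$ is released)
>
> 1. Each port $v\in j$ computes the threshold $\max\{4^mf_v(j),\ L_v(r_j)/64\}$.
> 2. Let $h_j$ be the least power of two that is at least both thresholds.
> 3. Let $\Lambda_j=\{\log_2h_j-m+1,\ldots,\log_2h_j\}$.
> 4. Draw $k$ uniformly from $\Lambda_j$, and draw the admission slot $a_j$ uniformly from $T_k(j)$.

The horizons are determined by the input alone, so the admission slots are independent.

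In each phase, the inputs bid for outputs. An input keeps a private price for each of its jobs and never learns the bids of other inputs.

> **Algorithm 2: AUCTION** (run in each phase)
>
> 1. Let $d_v$ be the number of pool jobs at port $v$. A pool job $j$ with ports $u,v$ gets weight $w_j=d_u^m+d_v^m$ and price $p_j=0$.
> 2. While some input has no standing bid and has a job with $p_j<w_j$:
>    - Among such jobs, the input picks one maximizing $w_j-p_j-w_j/m$.
>    - It raises $p_j$ by $w_j/m$ and bids $p_j$ at the output of $j$.
>    - The output keeps its highest bid standing and rejects the other one, if any. Ties favor the earlier bid.
> 3. Serve the jobs with standing bids.

### 3.2 Main result for PACE.AUCTION and proof

**Theorem 1.** *On every input of unit jobs, PACE.AUCTION at speed $1+\varepsilon$ satisfies*
$$\mathbb E[\mathrm{ALG}]\le\tfrac12m^{5m}B\le m^{5m}\,\mathrm{OPT}.$$
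*Its expected number of messages is at most $m^{O(m)}n$.*

The proof rests on three lemmas. The first bounds the delay introduced by pacing (proof in Section 3.3).

**Lemma 2.** *It holds that $\sum_jh_j\le4^{m+1}B$.*

The second shows that pacing creates traffic slackness (proof in Section 3.4). For a port $v$ and a slot $t$, let $n_k(v,t)$ be the number of jobs $j$ at $v$ with $k\in\Lambda_j$ and $t\in T_k(j)$.

**Lemma 3.** *For every port $v$ and slot $t$, the expected number of jobs admitted at $v$ in slot $t$ is*
$$\frac1m\sum_k\frac{n_k(v,t)}{2^k}\le1+\frac9m.$$

The third bounds the backlog of the pool (proof in Section 3.5). Let $d_v(\tau)$ be the value of $d_v$ in phase $\tau$, and let
$$S=\sum_\tau\sum_vd_v(\tau)^m.$$

**Lemma 4.** *It holds that $\mathbb E[S]\le m^{5m}n$.*

*Proof of Theorem 1.* Let $q_j$ be the number of phases that $j$ spends in the pool, including the phase in which it is served. Every slot has at least one phase, so by (1) the flow time of $j$ is at most $3h_j+q_j$. Moreover,
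$$\sum_jq_j=\frac12\sum_\tau\sum_vd_v(\tau)\le\frac S2.$$
Lemmas 1, 2, and 4 now give
$$\mathbb E[\mathrm{ALG}]\le12\cdot4^mB+\tfrac14m^{5m}B\le\tfrac12m^{5m}B\le m^{5m}\,\mathrm{OPT}.$$

PACE uses three messages per job: the input announces the job, the output returns its threshold, and the input reports $h_j$ and $a_j$. In each phase, a pool job causes one message carrying the backlog of its output, at most $m$ bids, and at most $m$ rejections. The total is at most $3n+(2m+1)S/2$, and Lemma 4 completes the proof. ∎

### 3.3 Bounding the sum of horizons (Lemma 2)

Each release costs a fraction of the current number of live jobs, and this number depends in turn on earlier horizons. Following the spreading idea of [FLW22], we charge the cost to intervals whose total length is proportional to the quantity being bounded.

*Proof of Lemma 2.* Fix a port $v$. The sum $\sum_{j:v\in j}L_v(r_j)$ counts the pairs $(i,j)$ of jobs at $v$ with $r_i<r_j<r_i+3h_i$. We charge each pair to one of its jobs, using that $f_v\le h$ for every job at $v$.

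- If $h_j\le h_i$, we charge $i$. Here $j$ is released within $3h_i$ slots after $r_i$ and has $f_v(j)\le h_i$. By Lemma 1(b), job $i$ is charged at most $4h_i$ times in this way.
- If $h_i<h_j$, we charge $j$. Here $i$ is released within $3h_j$ slots before $r_j$ and has $f_v(i)\le h_j$. Hence $j$ is charged at most $4h_j$ times in this way.

Therefore $\sum_{j:v\in j}L_v(r_j)\le8\sum_{j:v\in j}h_j$. Let $H=\sum_jh_j$. A horizon is at most twice the larger of its two thresholds, and every job has two ports, so
$$H\le\sum_j\sum_{v\in j}\left(2\cdot4^mf_v(j)+\frac{L_v(r_j)}{32}\right)\le2\cdot4^mB+\frac{16H}{32}.$$
Since $H$ is finite, $H\le4^{m+1}B$. ∎

### 3.4 Bounding the admission rate (Lemma 3)

We show that each level contributes little more than $1$ to the sum, and that only $m+6$ levels matter.

*Proof of Lemma 3.* Write $n_k=n_k(v,t)$. The formula for the expectation follows from Step 4 of PACE.

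The jobs counted by $n_k$ are all released in the same level-$k$ window. Each has $h_j\le2^{k+m-1}$, and hence $f_v(j)\le h_j/4^m\le2^k/m$. Lemma 1(b) gives
$$n_k\le(1+1/m)\,2^k.\tag{2}$$

If all $n_k$ are zero, there is nothing to prove. Otherwise, let $k_0$ be the least level with $n_{k_0}>0$, and let $j_0$ be a job that it counts. Consider any job $i$ counted by $n_k$ with $k\ge k_0+2$. By (1),
$$t-r_i>2^k>3\cdot2^{k_0}>t-r_{j_0}\qquad\text{and}\qquad r_{j_0}<t<r_i+3h_i.$$
Thus $i$ was live when $j_0$ was released. By the choice of $h_{j_0}$,
$$n_k\le L_v(r_{j_0})\le64\,h_{j_0}\le2^{k_0+m+5}.\tag{3}$$

We apply (2) to the levels $k_0,\ldots,k_0+m+5$ and (3) to all higher levels:
$$\sum_k\frac{n_k}{2^k}\le(m+6)\left(1+\frac1m\right)+\sum_{k\ge k_0+m+6}2^{k_0+m+5-k}=m+8+\frac6m\le m+9.\qquad∎$$

### 3.5 Bounding the backlog of the pool (Lemma 4)

**Weight served in one phase.** A *fractional matching* assigns a value $x_j\ge0$ to each pool job, with total at most $1$ at every port. The auction competes with all fractional matchings. The proof is by approximate complementary slackness, as in [Ber88, FLW22], and is given in Appendix A.1.

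**Lemma 5.** *AUCTION returns a matching of weight at least $(1-1/m)\sum_jw_jx_j$ for every fractional matching $x$.*

Because the weights are steep, this is nearly as good as serving all ports at once.

**Lemma 6.** *In every phase, the matched ports satisfy*
$$\sum_{v\text{ matched}}d_v^m\ge\left(1-\frac2m\right)\sum_vd_v^m.$$

*Proof.* For a pool job $j$, name its ports $u,v$ so that $d_u\le d_v$, and set $x_j=1/d_v$. This is a fractional matching. Let $\rho=d_u/d_v$. Since $m\rho^{m-1}(1-\rho)\le\sum_{i=0}^{m-1}\rho^i(1-\rho)\le1$, we have $\rho^m\ge\rho^{m-1}-1/m$. Hence
$$w_jx_j=d_v^{m-1}(1+\rho^m)\ge\left(1-\frac1m\right)\left(d_u^{m-1}+d_v^{m-1}\right).$$
Each port $v$ belongs to $d_v$ pool jobs, so $\sum_jw_jx_j\ge(1-1/m)\sum_vd_v^m$. The weight of a matching is the sum of $d_v^m$ over its ports, and the claim follows from Lemma 5. ∎

In particular, every phase with a nonempty pool serves a job. The pool therefore eventually stays empty, and $S$ is finite.

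**Spreading the cost of admissions.** For the analysis, let phase $\tau$ occupy the real interval $[\tau,\tau+1)$, and set $\gamma=1-4/m$. At each port $v$ we run a first-come-first-served *reference queue*. Job $j$ enters it at time $\tau_j=\lfloor sa_j\rfloor$ and needs $1/\gamma$ units of service. Let $z_v(j)$ be the total time that $j$ spends in this queue.

**Lemma 7.** *On every sample path,*
$$S\le m\sum_j\sum_{v\in j}\big(2m^2z_v(j)\big)^m.$$

*Proof.* Insert the admitted jobs into the pool one at a time, and let $D_v(j)$ be the backlog of $v$ just after $j$ is inserted. This backlog starts and ends at zero and moves in unit steps. It therefore steps up to each value as often as it steps down from that value. Together with Lemma 6, this gives
$$\sum_j\sum_{v\in j}D_v(j)^m=\sum_\tau\ \sum_{v\text{ matched in }\tau}d_v(\tau)^m\ge\left(1-\frac2m\right)S.\tag{4}$$

We spread each term on the left over the interval in which the reference queue of $v$ serves $j$. This interval has length $1/\gamma$ and lies in $[\tau_j,\tau_j+z_v(j))$. A backlog falls by at most one per phase, so $d_v\ge D_v(j)-z_v(j)$ throughout the interval. The intervals of different jobs at $v$ are disjoint, and hence
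$$\sum_j\sum_{v\in j}\big(D_v(j)-z_v(j)\big)_+^m\le\gamma S.\tag{5}$$

If $D\ge2m^2z$, Bernoulli's inequality gives $(D-z)^m\ge(1-\frac1{2m})D^m$. Thus, for all $D,z\ge0$,
$$D^m\le\left(1+\frac1m\right)(D-z)_+^m+(2m^2z)^m.$$
Combining this with (4), (5), and $(1+1/m)\gamma\le1-3/m$, we obtain
$$\left(1-\frac2m\right)S\le\left(1-\frac3m\right)S+\sum_j\sum_{v\in j}\big(2m^2z_v(j)\big)^m.$$
Rearranging proves the lemma. ∎

By Lemma 3, the reference queues have traffic slackness. A Chernoff bound then controls their moments (proof in Appendix A.2).

**Lemma 8.** *For every job $j$ and port $v\in j$, it holds that $\mathbb E[z_v(j)^m]\le2m^2(2m^2)^m$.*

*Proof of Lemma 4.* Lemmas 7 and 8 give $\mathbb E[S]\le4m^3(2m^2)^{2m}n$. This is at most $m^{5m}n$ because $4m^3\le5^m\le(m/4)^m$ for $m\ge20$. ∎

## 4 Extension to deterministic scheduling

A central scheduler can follow the expected loads of PACE almost exactly. We use König's theorem: the edges of a bipartite multigraph of maximum degree at most $c$ can be partitioned into $c$ matchings.

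It has the following standard consequence. Any set of jobs has a *balanced split* into $c$ classes, in which a port with $d$ jobs has at most $\lceil d/c\rceil$ jobs in each class. To obtain it, divide each port into $\lceil d/c\rceil$ copies of degree at most $c$ and apply the theorem.

### 4.1 Our algorithm and main result

We compute $h_j$ and $\Lambda_j$ as in PACE. Since $h_j\ge4^m$, all levels in use are at least $g=m+1$. We call a level-$g$ window a *frame*.

> **Algorithm 3: PACE.COLOR**
>
> 1. At the end of each level-$\kappa$ window, form the *group* of jobs released in it with $\min\Lambda_j=\kappa$. Take a balanced split of the group into classes $0,\ldots,m-1$. Assign each job $j$ of class $i$ to the window $T_{\kappa+i}(j)$.
> 2. At the start of each window of level $k>g$, collect the jobs assigned or handed to it. Take a balanced split into two classes and hand one class to each half of the window. Higher levels are processed first.
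> 3. In each frame, partition the jobs assigned or handed to it into as few matchings as possible, and serve them.

Every assignment is made before its window starts, so the algorithm is online.

**Theorem 2.** *On every input of unit jobs, PACE.COLOR is feasible at speed $1+\varepsilon$ and satisfies*
$$\mathrm{ALG}\le12\cdot4^mB\le24\cdot4^m\,\mathrm{OPT}.$$

### 4.2 Proof of main result for PACE.COLOR

*Proof of Theorem 2.* Fix a port $v$, a frame, and a slot $t$ in that frame. Consider the level-$k$ window containing $t$. Let $n'_k$ be the number of jobs at $v$ assigned to it in Step 1, and let $e_k$ be the number assigned or handed to it. Step 2 gives $e_k\le n'_k+e_{k+1}/2+1/2$, and $e_k=0$ for large $k$. Therefore
$$e_g\le1+\sum_{k\ge g}2^{g-k}n'_k.$$

The jobs counted by $n_k(v,t)$ are exactly the jobs at $v$ in certain groups. There are $2^{k-\kappa}$ such groups for each $\kappa\ge g$ with $k-m<\kappa\le k$. A group with $d$ jobs at $v$ contributes at most $d/m+1$ to $n'_k$. Each $\kappa$ is relevant to $m$ values of $k$, so Lemma 3 yields
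$$e_g\le1+2^g\left(1+\frac9m\right)+m\sum_{\kappa\ge g}2^{g-\kappa}=2^g\left(1+\frac9m\right)+2m+1.$$

The frame has at least $s2^g-1\ge2^g(1+20/m)-1$ phases. This is at least $e_g$, because $11\cdot2^{m+1}/m\ge2m+2$. By König's theorem, Step 3 finishes within the frame.

Each job $j$ is thus served in $T_k(j)$ for some $k\in\Lambda_j$. By (1), its flow time is at most $3h_j$. Lemmas 1 and 2 complete the proof. ∎

## 5 Impossibility with general sizes or weights

We now let a job of size $T$ require $T$ phases of service, with preemption allowed. We also consider unit jobs with weights, where the objective is total weighted flow time.

**Theorem 3.** *Let $D\ge1$ and $N=K=3\cdot2^D$. For jobs of two sizes, every randomized online algorithm with speed $s\le1.05$ has competitive ratio at least $D/110$. The same holds for unit jobs of two weights.*

In each round of the construction, the algorithm must guess which large jobs to serve first. Streams of small jobs then block its leftovers in all later rounds.

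*Proof.* **Construction.** The main inputs are the points $x\in\{0,1\}^D$. The main outputs are the pairs $(y,b)\in\{0,1\}^D\times\{0,1\}$. Each main port also has a private partner on the opposite side. In every slot in which a main port is *closed*, a unit job is released between that port and its partner.

Fix an integer $T\ge1000$. There are $D$ rounds, each with two halves of $T$ slots. Round $d$ uses an independent uniform bit $\sigma_d$ and proceeds as follows.

- At its start, every input $x$ with $x_d=0$ receives two jobs of size $T$. They go to $(y,0)$ and $(y,1)$, where $y$ is $x$ with coordinate $d$ flipped.
- Throughout the round, the inputs with $x_d=1$ and the outputs with $y_d=0$ are closed.
- In the second half, the outputs $(y,\sigma_d)$ with $y_d=1$ are closed as well.

Each round releases $2^D$ large jobs. It has $1.5\cdot2^D$ closed ports in its first half and $2\cdot2^D$ in its second half. We call a large job of round $d$ *urgent* if its output has $b=\sigma_d$.

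**The optimum.** Serve the urgent jobs in the first half of their round, the other large jobs in the second half, and every unit job on release. This is feasible at speed $1$, so
$$\mathrm{OPT}\le D\,(2^D\cdot2T+3.5\cdot2^DT)=5.5\,D\,2^DT.$$

**The algorithm.** A half-round has at most $sT+1\le1.051\,T$ phases. Let $U_d$ be the unfinished work of the urgent jobs of round $d$ at the middle of that round. In the first half, the large jobs of round $d$ receive at most $1.051\,T\cdot2^{D-1}$ units of service, since they share $2^{D-1}$ inputs. This service is independent of $\sigma_d$, so in expectation half of it goes to urgent jobs. Hence
$$\mathbb E[U_d]\ge2^{D-1}T\,(1-1.051/2)\ge0.237\cdot2^DT.$$

From the middle of its round until the end of round $D$, an urgent job always has a closed port. In its own round, its output is closed. In a later round $d'$, its ports satisfy $x_{d'}=y_{d'}$. The input is closed if this bit is $1$, and the output is closed otherwise.

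Let $X$ be the largest number of unit jobs pending at any port at the end of any half-round. A port that is closed in a half-round serves at least $T-X$ unit jobs in it. It therefore spends at most $0.051\,T+X$ phases on large jobs. The unfinished urgent work $V_d$ at the end of round $d$ thus satisfies
$$V_d\ge\sum_{d'\le d}U_{d'}-3.5\cdot2^Dd\,(0.051\,T+X).$$

At least $V_d/T$ large jobs are present in all $2T$ slots of round $d$. In addition, $X$ unit jobs pending at one port have total flow time at least $X^2/4$, since at most two are served per slot. Hence $\mathrm{ALG}\ge2\sum_dV_d+X^2/4$. With $c=3.5\cdot2^DD(D+1)$, we obtain
$$\mathbb E[\mathrm{ALG}]\ge0.058\,D(D+1)2^DT+\mathbb E\!\left[\frac{X^2}4-cX\right]\ge0.058\,D(D+1)2^DT-c^2.$$
Since $c$ does not depend on $T$, this is at least $0.05\,D^22^DT$ for large $T$. The ratio is then at least $D/110$.

**Weights.** Replace each large job by $T$ unit jobs of weight $1/T$, and give all other jobs weight $1$. The bound on $\mathrm{OPT}$ still holds. Urgent jobs of total weight $V_d/T$ are present throughout round $d$, so the bound on $\mathrm{ALG}$ holds as well. ∎

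## 6 Conclusions

We showed that total flow time in a bipartite switch admits a scalable algorithm for unit jobs, and that it does not for general sizes or weights. Pacing over many time scales turns an arbitrary input into one with traffic slackness, which a private-price auction then clears with constant average delay. Several questions remain.

- Our ratios are exponential in $1/\varepsilon$, and the constants are far from practical. We do not know whether a polynomial dependence is possible.
- For general sizes, the speed needed for a constant ratio lies between $1.05$, by Theorem 3, and $2+\varepsilon$, by [DM20].
- In non-bipartite networks, odd sets of ports impose constraints that our benchmark $B$ does not capture. Scalability for unit jobs remains open there.
- We bound the number of messages, but we let the auction finish within each phase. It would be useful to obtain the same guarantee with a fixed number of communication rounds per slot.

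## A Omitted proofs from Section 3

### A.1 Approximate optimality of the auction (Lemma 5)

*Proof of Lemma 5.* Each job is bid on at most $m$ times, so the auction terminates. Every port has at most one standing bid, so the result is a matching.

For an output $v$, let $P_v$ be its final standing bid, or $0$ if it has none. For an input $u$ whose final standing bid is for job $j$, let $\pi_u=w_j-p_j\ge0$. For all other inputs, let $\pi_u=0$. The weight of the matching is then $\sum_u\pi_u+\sum_vP_v$.

Consider a pool job $j$ with input $u$, output $v$, and final price $p_j$. An output always keeps its highest bid, so $p_j\le P_v$. We claim that
$$\pi_u\ge w_j-p_j-w_j/m.$$
If $p_j=w_j$, the right-hand side is negative. Otherwise, $u$ ends with a standing bid, and $j$ was a candidate when $u$ chose that bid. The prices of $u$ have not changed since that bid, so the claim follows from the selection rule.

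Hence $\pi_u+P_v\ge(1-1/m)w_j$ for every pool job. Multiplying by $x_j$ and summing over $j$ proves the lemma. ∎

### A.2 Moments of the reference queue (Lemma 8)

*Proof of Lemma 8.* Condition on $a_j=t$, which does not affect the other admission slots. Let $A_\ell$ be the number of other jobs at $v$ admitted in the $\ell$ slots ending with $t$.

The busy period of the reference queue that contains $j$ begins at time $\lfloor s(t-\ell+1)\rfloor$ for some $\ell\ge1$. Since $s\le2$, for this $\ell$ we have
$$z_v(j)\le\frac{A_\ell+1}{\gamma}-\big(\lfloor st\rfloor-\lfloor s(t-\ell+1)\rfloor\big)\le\frac{A_\ell+1}{\gamma}-s\ell+3.$$
As $m\ge20$, it holds that $\gamma\ge1/2$ and $\gamma s\ge(1-4/m)(1+20/m)\ge1+12/m$. Thus, for $x\ge0$, the event $z_v(j)>x$ implies that, for some $\ell\ge1$,
$$A_\ell>\left(1+\frac{12}m\right)\ell+\frac x2-4.$$

The variable $A_\ell$ is a sum of independent indicators, with mean at most $(1+9/m)\ell$ by Lemma 3. Using $e^{1/m}-1\le(1+1/m)/m$, we get
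$$\mathbb E\big[e^{A_\ell/m}\big]\le\exp\left(\Big(1+\frac{11}m\Big)\frac\ell m\right).$$
Markov's inequality and a union bound over $\ell$ give
$$\Pr\{z_v(j)>x\}\le\sum_{\ell\ge1}\exp\left(-\frac{\ell}{m^2}-\frac{x}{2m}+\frac4m\right)\le2m^2e^{-x/(2m)}.$$
Integrating this tail yields $\mathbb E[z_v(j)^m]\le2m^2\,m!\,(2m)^m\le2m^2(2m^2)^m$. ∎
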